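# How Much Must Two Boosted Learners Disagree?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm 2-BOOST calls two learners on the same distribution and fits their two coefficients jointly. Each of its rounds reduces the exponential loss at least as much as a round of ADABOOST. We show that it can nevertheless remain close to random guessing forever, with infinite data and exact learners, on problems where ADABOOST reaches the Bayes error with either learner alone. We determine exactly how much diversity prevents this. Let $\omega_t$ be the weight of the rarest of the four patterns of correct and incorrect answers at round $t$. A nonincreasing lower bound $\omega_t\ge\psi_t$ guarantees convergence if and only if $\sum_t\sqrt{\psi_t}/t=\infty$. Failure also occurs for classes of bounded VC-dimension. Restricting the coefficients to $[0,1]$ restores convergence on every problem.

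**Keywords:** Boosting, subsets of features, diversity, Bayes consistency, greedy approximation.

## 1. Introduction

Boosting builds an accurate classifier by adding simple hypotheses one at a time. When the examples come with several groups of features, say a text and an image, one may give each group its own learner and add several hypotheses at a time. The algorithm 2-BOOST of Janodet, Sebban and Suchier [5] does this for two learners. Both receive the same distribution, and their coefficients minimize the exponential loss together.

Under the weak learning assumption, it is proved in [5] that the empirical error decays exponentially. The bound does not involve the correlation $\rho_t$ between the errors of the two hypotheses. A strongly positive correlation is regarded there as harmless, since the algorithm should then resemble ADABOOST [4].

The weak learning assumption cannot hold for a whole population with noisy labels, and ADABOOST does not need it. Run on the population, it minimizes the loss over the span of its hypotheses [2, 3, 13]. Run on a sample and stopped early, it is Bayes consistent if its class is rich enough and has finite VC-dimension [1]. This suggests a question. *If each of two learners would lead ADABOOST to the Bayes classifier, can their collaboration prevent it, and how different must their errors be to rule this out?*

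We obtain three results.

1. **An exact threshold.** A nonincreasing lower bound $\psi_t$ on the four weights of round $t$ guarantees convergence if and only if $\sum_t\sqrt{\psi_t}/t=\infty$ (Theorems 3.1 and 4.1). Thus $(\ln t)^{-2}$ is enough, and $(\ln t)^{-2-\eta}$ is not for any $\eta>0$. Below the threshold, the error can stay above $1/2-\delta$ on a noiseless problem that either group of features solves.
2. **Failure with simple hypotheses.** There are two classes, of VC-dimension bounded by an absolute constant, for which ADABOOST reaches a Bayes error below $\delta$ while the error of 2-BOOST eventually stays above $1/2-\delta$ (Theorem 5.1).
3. **A repair.** With coefficients restricted to $[0,1]$, no diversity is needed (Theorem 3.2).

In both counterexamples, each learner returns the unique best hypothesis of its class, and $\rho_t\to+1$.

The closest earlier work concerns greedy approximation in Hilbert spaces. Jones [6] proved the convergence of projection pursuit. Temlyakov [11] showed that an atom within a factor $\tau_t$ of the best one suffices when $\sum\tau_t/t=\infty$, and Livshitz and Temlyakov [9] proved this condition necessary for monotone $\tau_t$. Our sufficiency proof adapts the argument of [6, 11]. The counterexample of [9] relies on poor selections, whereas our selections are optimal and our functions are binary. Liu and Temlyakov [8] analyze algorithms that take several atoms per step, under an incoherence assumption that excludes nearly equal atoms.

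The idea of moving a residual far away by many almost lossless steps is familiar from divergent products of projections [7]. The failure studied here differs from that of Long and Servedio [10], where the minimizer of the loss is itself a poor classifier. In our examples, minimizing the loss would give the Bayes error, but the algorithm does not minimize it.

Section 2 describes the algorithm. Section 3 contains the convergence results, and Section 4 shows that the diversity condition is necessary. Section 5 treats bounded VC-dimension, and Section 6 concludes. The Appendix extends the threshold to $k$ learners.

## 2. The Algorithm 2-BOOST on a Population

Let $\mathcal D$ be a distribution over $\mathcal X\times\{-1,+1\}$. For $v=1,2$, let $\mathcal H_v$ be the class of $\pm1$-valued hypotheses that the learner $\mathrm{WL}_v$ can build from its features. Both classes are closed under negation. For a real function $f$, put
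$$L(f)=\mathbb E_{\mathcal D}\,e^{-yf(x)},\qquad \operatorname{err}(f)=\mathbb P_{\mathcal D}[\operatorname{sign}f(x)\ne y],$$
with $\operatorname{sign}0=+1$.

The *edge* of $h$ under a distribution $\mathbf w$ is $\mathbb E_{\mathbf w}[yh(x)]$. A learner is *exact* if it returns a hypothesis of largest edge in its class. It is *admissible* if it attains at least half the supremum of these edges.

**Algorithm 1.** 2-BOOST on $\mathcal D$.

> $f_0\leftarrow0$
>
> **for** $t=1,2,\dots$ **do**
> - $\mathbf w_t\leftarrow e^{-yf_{t-1}(x)}\,\mathcal D/L(f_{t-1})$
> - $h_{1t}\leftarrow\mathrm{WL}_1(\mathbf w_t)$ and $h_{2t}\leftarrow\mathrm{WL}_2(\mathbf w_t)$
> - choose $c_t=(c_{1t},c_{2t})\in\mathbb R^2$ minimizing $Z_t=\mathbb E_{\mathbf w_t}\,e^{-y(c_{1t}h_{1t}+c_{2t}h_{2t})}$
> - $f_t\leftarrow f_{t-1}+c_{1t}h_{1t}+c_{2t}h_{2t}$

For the empirical distribution of a sample, this is the algorithm of [5]. Let $W_t(++),W_t(+-),W_t(-+),W_t(--)$ be the probabilities of the four values of $(yh_{1t},yh_{2t})$ under $\mathbf w_t$, and let $\rho_t$ be the correlation of this pair. When the four weights are positive, the calculation in [5, Section 3.1] gives
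$$c_{1t}+c_{2t}=\frac12\ln\frac{W_t(++)}{W_t(--)},\qquad c_{1t}-c_{2t}=\frac12\ln\frac{W_t(+-)}{W_t(-+)}.\tag{1}$$
The *gain* $g_t=1-Z_t$ is then
$$g_t=\left(\sqrt{W_t(++)}-\sqrt{W_t(--)}\right)^2+\left(\sqrt{W_t(+-)}-\sqrt{W_t(-+)}\right)^2.\tag{2}$$

**Definition 2.1.** The *diversity* $\omega_t$ of round $t$ is the smallest of its four weights.

The algorithm of [5] stops when $\omega_t=0$. We consider runs that never stop. A run *converges* if $L(f_t)$ tends to the infimum of $L$ over $\operatorname{span}(\mathcal H_1\cup\mathcal H_2)$.

A class is *sufficient* if the infimum of $L$ over its span equals the infimum over all measurable functions. Whenever $L(f_t)$ tends to the latter infimum, $\operatorname{err}(f_t)$ tends to the Bayes error [12].

## 3. Theoretical Results on the Convergence of 2-BOOST

In this section the learners are admissible. Let $\gamma_t$ be the supremum of the edges over $\mathcal H_1\cup\mathcal H_2$ at round $t$. Let $\hat\gamma_t\ge\gamma_t/2$ be the larger of the two selected edges $\gamma_{1t},\gamma_{2t}$. Put
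$$A_t=y(c_{1t}h_{1t}+c_{2t}h_{2t}),\qquad \Lambda_t=\sum_{s\le t}\|c_s\|_1.$$

### 3.1. The Gain and the Length of a Round

We use the function
$$\chi(a)=1-(1+a)e^{-a}=a^2\int_0^1ue^{-au}\,du.$$
The ratio $\chi(a)/a^2$ is positive and decreasing, with value $1/2$ at $0$.

**Lemma 3.1.** $\hat\gamma_t^2\le2g_t$ and $\|c_t\|_1^2\le2g_t/\omega_t$.

**Proof:**
Giving the better hypothesis the coefficient $\hat\gamma_t$ and the other the coefficient $0$ shows that
$$Z_t\le\cosh\hat\gamma_t-\hat\gamma_t\sinh\hat\gamma_t\le1-\hat\gamma_t^2/2.$$
Optimality of $c_t$ gives $\mathbb E_{\mathbf w_t}[A_te^{-A_t}]=0$, so $g_t=\mathbb E_{\mathbf w_t}\chi(A_t)$. On one of the four patterns $A_t=-\|c_t\|_1$, and there $\chi(A_t)\ge\|c_t\|_1^2/2$. □

**Lemma 3.2.** If a run does not converge, then $\sum_tg_t<\infty$, $\gamma_t\to0$ and $\liminf_t\gamma_t\Lambda_t>0$.

**Proof:**
The losses $L(f_t)=\prod_{s\le t}Z_s$ decrease to a limit $L_\infty$, and $L_\infty>L(f)$ for some finite combination $f=\sum_i\alpha_ih_i$. Since $L_\infty>0$, the gains are summable, and $\gamma_t\to0$ by Lemma 3.1. Convexity gives
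$$L(f)\ge L(f_{t-1})\Big(1-\gamma_t\big(\Lambda_t+\textstyle\sum_i|\alpha_i|\big)\Big).$$
Hence $\liminf\gamma_t\Lambda_t\ge1-L(f)/L_\infty>0$. □

### 3.2. A Sufficient Amount of Diversity

**Theorem 3.1.** Let $(\psi_t)$ be positive and nonincreasing, with $\sum_t\sqrt{\psi_t}/t=\infty$. Every run with $\omega_t\ge\psi_t$ for all large $t$ converges.

**Proof:**
After multiplying $\psi$ by a constant, we may assume $\omega_t\ge\psi_t$ for all $t$. Suppose that the run does not converge. The two lemmas give $\kappa>0$ such that, for large $t$,
$$\kappa\,\frac{\sqrt{\psi_t}}t\le\frac{\sqrt{\psi_t}}t\,\gamma_t\Lambda_t\le4\sqrt{g_t}\cdot\frac1t\sum_{s\le t}\sqrt{g_s}.$$
By the Cauchy–Schwarz and Hardy inequalities, the right-hand side has sum at most $8\sum_tg_t<\infty$. This is a contradiction. □

In particular, $\sup_t|\rho_t|<1$ implies convergence. Otherwise the edges would tend to $0$, so the four weights would be $(1\pm\rho_t)/4+o(1)$, and the theorem would apply.

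The same proofs apply to a single learner, with two weights in place of four. These tend to $1/2$ on a nonconvergent run. We recover the known fact that *ADABOOST with an admissible learner for a sufficient class reaches the Bayes error.*

### 3.3. A Variant That Needs No Diversity

Restricted step sizes are a classical way to obtain convergence [13]. Here a fixed restriction suffices, provided that it also excludes negative coefficients.

**Theorem 3.2.** If Algorithm 1 minimizes $Z_t$ over $[0,1]^2$, then $\hat\gamma_t\|c_t\|_1\le22g_t$ at every round, and every run converges.

**Proof:**
The first inequality of Lemma 3.1 remains valid, and so does Lemma 3.2. Shrinking $c_t$ is feasible, so $\mathbb E[A_te^{-A_t}]\ge0$, with expectations under $\mathbf w_t$. As $|A_t|\le2$,
$$g_t\ge\mathbb E\chi(A_t)\ge\tfrac17\mathbb EA_t^2,\qquad \mathbb EA_t=g_t+\mathbb E[e^{-A_t}-1+A_t]\le g_t+1.1\,\mathbb EA_t^2\le9g_t.$$
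Suppose that $\hat\gamma_t=\gamma_{1t}$. Both coefficients and both edges are nonnegative, so $\hat\gamma_tc_{1t}\le9g_t$. Also $|c_{1t}-c_{2t}|\le|A_t|$ everywhere, so $|c_{1t}-c_{2t}|\le\sqrt{7g_t}$. Therefore
$$\hat\gamma_t\|c_t\|_1\le2\hat\gamma_tc_{1t}+\hat\gamma_t|c_{1t}-c_{2t}|\le(18+\sqrt{14})g_t\le22g_t.$$
On a nonconvergent run, Lemma 3.2 now gives $(\Lambda_t-\Lambda_{t-1})/\Lambda_t=O(g_t)$, which is summable. Thus $\Lambda_t$ is bounded and $\gamma_t\Lambda_t\to0$, a contradiction. □

On a sample of size $m$ with $\hat\gamma_t\ge\Gamma>0$, this variant satisfies $L(f_T)\le e^{-\Gamma\Lambda_T/22}$. Its normalized margins are therefore at least $\Gamma/22-(\ln m)/\Lambda_T$. Unlike [5, Theorem 4.1], this guarantee needs no independence assumption.

## 4. Necessity of the Diversity Condition

**Theorem 4.1.** Let $(\psi_t)$ be positive and nonincreasing, with $\sum_t\sqrt{\psi_t}/t<\infty$, and let $\delta>0$. There is a problem with Bayes error $0$ and two countable groups of binary features such that:

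1. the class $\mathcal H_v$ of the features of group $v$ and their negations is sufficient, for $v=1,2$;
2. the run with exact learners is unique, never stops, and has $\omega_t\ge\psi_t$ for all large $t$;
3. $\operatorname{err}(f_T)\ge1/2-\delta$ for every $T$.

We first prescribe the four weights of every round. We then design a hidden variable whose weight is carried to ever rarer events. This traveling weight cancels the edges of the features that would solve the problem.

### 4.1. The Parameters of the Rounds

For $j\ge1$, put
$$\sigma_j=2\max_{1\le i\le j}(3/4)^{j-i}\sqrt{\psi_{4^{i-1}}}.$$
Then $\frac34\sigma_j\le\sigma_{j+1}\le\sigma_j$, and $\sum\sigma_j<\infty$ by Cauchy condensation. For $n\ge1$, choose $x_n>0$ with $\sum_j\min(\sigma_j,x_n)\le2^{-n}$, and put
$$\tau_j=\sum_n\min(\sigma_j,x_n),\qquad \ell_j=\min\{j,(\tau_j/\sigma_j)^{1/3}\}.$$
Thus $\sum\tau_j\le1$ and $\frac34\tau_j\le\tau_{j+1}\le\tau_j$, while $\ell_j$ is nondecreasing and tends to infinity.

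We label the first round $t_0=4^J$, for a large integer $J$. *Stage* $j\ge J$ consists of the rounds $4^j\le t<4^{j+1}$. In this section $o(\cdot)$ refers to $j\to\infty$, and $J$ is taken large enough that these terms are as small as required from the first round on. In stage $j$, put
$$\varepsilon_t=\sqrt{\tau_j/t},\qquad p_t=\sigma_j^2,\qquad e_t=\sigma_j\varepsilon_t,\qquad \eta_t=\ell_j4^{-j}.$$
Since $\varepsilon_t\le2^{-j}$ and $p_t=\Omega((9/16)^j)$, we have $\varepsilon_t=o(p_t)$. We prescribe
$$\begin{aligned}W_t(++)&=\tfrac12(1-p_t+\varepsilon_t+e_t),&W_t(+-)&=\tfrac12(p_t+e_t),\\W_t(--)&=\tfrac12(1-p_t-\varepsilon_t-e_t),&W_t(-+)&=\tfrac12(p_t-e_t).\end{aligned}\tag{3}$$
The edges are then $\gamma_{1t}=(1+2\sigma_j)\varepsilon_t$ and $\gamma_{2t}=\varepsilon_t$. Moreover $\omega_t\ge p_t/4\ge\psi_{4^{j-1}}$. For $j>J$, the true number $t-t_0+1$ of the round is at least $4^{j-1}$, so this is the diversity required.

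Define $c_t$ and $Z_t$ by (1) and (2). Then $g_t\le3\varepsilon_t^2$, and so
$$\sum_tg_t\le9\sum_{j\ge J}\tau_j,\tag{4}$$
which can be made arbitrarily small. Finally, $b_t=c_{1t}-c_{2t}$ satisfies $\tanh b_t=\varepsilon_t/\sigma_j$. Hence
$$\ell_j\,\eta_t\coth b_t\le4\varepsilon_t\,\ell_j^2\sigma_j/\tau_j=o(\varepsilon_t).\tag{5}$$

### 4.2. The Hidden Variable

Let $\zeta=(I,\xi_J,\xi_{J+1},\dots)$, where $I\in\{-1,0,1,\dots\}$ and $\xi_j\in\{-1,+1\}$. Fix $\beta\in(0,1)$.

**Lemma 4.1.** For large $J$, there are probability laws $\pi_t$ of $\zeta$ and functions $u_t(\zeta)$, for $t\ge t_0$, with $\pi_t=(1+u_t)\pi_{t+1}$ and $|u_t|\le\eta_t$, such that:

- (a) $u_t=0$ on $\{I=-1\}$, and $\pi_t(I=-1)=1-\beta$;
- (b) $\mathbb E_{\pi_t}u_s=0$ if the stage of $t$ exceeds that of $s$ by at least two;
- (c) for each $n\ge1$, $\pi_t(I\ge n)$ is eventually equal to a constant $\lambda_n\ge\beta/2$.

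**Proof:**
Given $I=i$, the bits will always be independent. At most one of them will be biased, with probabilities proportional to $e^{\pm\theta_i}$, where $\theta_i\ge0$. For $i\ge0$, write the mass of $\{I=i\}$ as $m_i\cosh\theta_i$.

Initially $m_i=m_i^0:=\beta2^{-i}/8$. All bits are fair, except that $\xi_J$ has $\cosh\theta_0=7$ given $I=0$. The total mass of $\{I\ge0\}$ is then $\beta$.

Choose nonnegative integers $i_J=0,i_{J+1},\dots$, with consecutive terms distinct, tending to infinity so slowly that
$$\ln(2/m^0_{i_j})\le\ell_j\quad\text{and}\quad\ln(2/m^0_{i_{j+1}})\le\ell_j.$$
Suppose that at the start of stage $j$ the only bias is that of $\xi_j$ given $I=i_j$. Write $i=i_j$ and $i'=i_{j+1}$. In each round of the stage we use
$$u_t=\alpha\,\xi_j\mathbf 1_{I=i}-\alpha'\,\xi_{j+1}\mathbf 1_{I=i'}$$
with some $\alpha,\alpha'\ge0$.

Division by $1+u_t$ lowers $\theta_i$ by $\operatorname{artanh}\alpha$ and raises $\theta_{i'}$ by $\operatorname{artanh}\alpha'$. It multiplies $m_i$ and $m_{i'}$ by $(1-\alpha^2)^{-1/2}$ and $(1-\alpha'^2)^{-1/2}$. The masses of the two events are multiplied by
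$$\frac{1-\alpha\tanh\theta_i}{1-\alpha^2}\qquad\text{and}\qquad\frac{1+\alpha'\tanh\theta_{i'}}{1-\alpha'^2}.$$
If $\tanh\theta_i>\eta_t$, the intermediate value theorem gives a choice with $\alpha+\alpha'=\eta_t$ that preserves the total mass. Otherwise take $\alpha=\tanh\theta_i$ and $\alpha'=0$. This preserves the mass and sets $\theta_i$ to $0$.

The numbers $m_i$ never decrease and all masses are at most $1$, so $\theta_i,\theta_{i'}\in[0,\ell_j]$. The first case raises $\theta_{i'}-\theta_i$ by at least $\eta_t$, so it occurs at most $2\cdot4^j$ times. The stage has $3\cdot4^j$ rounds and therefore ends with $\theta_i=0$. This continues the induction and proves (b). Property (a) holds by construction.

Finally, $\sum_t\eta_t^2$ is small, so $m_i\le2m_i^0$ throughout. The events $\{I=i\}$ with $0\le i<n$ are eventually unbiased and never modified again. Their total mass is then at most $2\sum_im_i^0=\beta/2$, which gives (c). □

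### 4.3. The Features and the Run

Draw $\zeta$ from $\pi_{t_0}$. Given $\zeta$, draw independent pairs of signs $(X_{1t},X_{2t})$ for $t\ge t_0$. Their law is (3), except that we add to the probability of $(+-)$, and subtract from that of $(-+)$, the quantity
$$d_t(\zeta)=\frac{Z_t\,u_t}{2(1+u_t)\sinh b_t}.$$
This defines a probability law, since $|d_t|\le\eta_t\coth b_t=o(p_t)$. Also $\mathbb E_{\pi_t}d_t=0$, because $\mathbb E_{\pi_{t+1}}u_t=0$.

Next put $G_n=\lambda_n-\mathbf 1_{I\ge n}$. By Lemma 4.1(c), $\mathbb E_{\pi_t}G_n$ vanishes for all but finitely many $t$. We can thus choose $\kappa_n\in(0,1]$ with
$$\kappa_n|\mathbb E_{\pi_t}G_n|<\varepsilon_t\qquad\text{for all }t.\tag{6}$$
Given $\zeta$, draw further independent signs $Y_{vnr}$ of mean $\kappa_nG_n(\zeta)$, for $v=1,2$ and $n,r\ge1$.

The label $y$ is a fair sign, independent of all these variables. Group $v$ consists of the features $yX_{vt}$ and $yY_{vnr}$.

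**Lemma 4.2.** At round $t$, the unique hypothesis of largest edge in $\mathcal H_v$ is $yX_{vt}$, and the four weights are (3).

**Proof:**
We prove along with the statement that the following hold under $\mathbf w_t$:

- $\zeta$ has law $\pi_t$, and the pairs and the variables $Y_{vnr}$ are independent given $\zeta$;
- the $Y_{vnr}$ and the pairs of index $s\ge t$ have their original conditional laws;
- for $s<t$, $\mathbb E[X_{1s}\mid\zeta]=-\mathbb E[X_{2s}\mid\zeta]=u_s\coth b_s$.

These hold at $t_0$. Assume them at $t$. As $\mathbb E_{\pi_t}d_t=0$, pair $t$ has law (3), so $yX_{vt}$ has edge $\gamma_{vt}\ge\varepsilon_t$. We check that every other feature of its group has a smaller absolute edge. For $yY_{vnr}$, this is (6).

Let $s<t$. By Lemma 4.1(b), the edge of $yX_{vs}$ is zero unless $t$ lies in the stage of $s$ or in the next one. In that case $\varepsilon_s\le5\varepsilon_t$, and the edge is $o(\varepsilon_t)$ by (5).

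Let $s>t$, with $s$ in stage $j$. The edge is $\gamma_{vs}\pm2\mathbb E_{\pi_t}d_s$, and
$$0<\gamma_{vs}\le\gamma_{vt}\sqrt{t/s}\le\gamma_{vt}-\varepsilon_t\frac{s-t}{2s}.$$
Moreover,
$$\|\pi_t-\pi_s\|_1\le\min\Big\{2,\ 4\ell_j\frac{s-t}t\Big\}\le8\ell_j\frac{s-t}s.$$
Since $\mathbb E_{\pi_s}d_s=0$, Equation (5) gives $|2\mathbb E_{\pi_t}d_s|\le o(\varepsilon_s)\,(s-t)/s$. The absolute edge is therefore less than $\gamma_{vt}$.

Thus pair $t$ is selected, and the coefficients are $c_t$. The conditional mean of the reweighting factor is
$$\mathbb E\big[e^{-c_{1t}X_{1t}-c_{2t}X_{2t}}\mid\zeta\big]=Z_t-2d_t\sinh b_t=\frac{Z_t}{1+u_t}.$$
So the new law of $\zeta$ is $\pi_{t+1}$. Given $\zeta$, only pair $t$ changes its law. When $d_t=0$ its new means vanish, by optimality of $c_t$. In general, the new conditional mean of $X_{1t}$ is therefore
$$\frac{2d_t\cosh b_t}{Z_t/(1+u_t)}=u_t\coth b_t,$$
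and that of $X_{2t}$ is the opposite. □

**Proof of Theorem 4.1:**
Statement 2 follows from Lemma 4.2 and Section 4.1.

For statement 1, fix $C>0$ and consider $f=\frac{C}{\kappa_nN}\sum_{r\le N}yY_{vnr}$. As $N\to\infty$, the law of large numbers and bounded convergence give
$$L(f)\longrightarrow\mathbb E\,e^{-CG_n}\le e^{-C\beta/2}+e^C\pi_{t_0}(I\ge n).$$
Let $n\to\infty$ and then $C\to\infty$. The infimum of $L$ over each span is $0$, so both classes are sufficient and the Bayes error is $0$.

For statement 3, condition on $I=-1$, where every $d_t$ vanishes. Let $P$ be the conditional law of the pairs used up to round $T$. Put
$$F=yf_T=\sum_{t\le T}(c_{1t}X_{1t}+c_{2t}X_{2t}),\qquad Q=\frac{e^{-F}}{\prod_{t\le T}Z_t}\,P.$$
By (1), $Q$ is invariant under changing all signs. Hence $F$ is symmetric under $Q$, and $\mathrm{KL}(Q\|P)=-\sum_{t\le T}\ln Z_t$.

As $y$ is independent of $F$, the conditional error is $P(F<0)+\frac12P(F=0)$. The same expression equals $1/2$ under $Q$. Pinsker's inequality yields
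$$\operatorname{err}(f_T)\ge(1-\beta)\left(\frac12-\sqrt{-\tfrac12\textstyle\sum_t\ln Z_t}\right).$$
By (4), it suffices to take $\beta$ small and then $J$ large. □

### 4.4. Discussion on the Correlation

In this example $1-\rho_t\sim2p_t\sim4\omega_t$. So the correlation may approach $1$ as slowly as $1-(\ln t)^{-2-\eta}$ and still prevent learning. The coefficients tend to $0$, and $c_{2t}$ is negative. The algorithm keeps subtracting two almost equal hypotheses, which is the operation that the variant of Theorem 3.2 forbids.

## 5. Classes of Bounded VC-Dimension

The preceding classes have infinite VC-dimension. We now show that failure also occurs for sufficient classes of finite VC-dimension, which is the setting of [1]. Both learners see all the features, as in [5, Section 5.3]. The auxiliary notation of this section is independent of Section 4.

**Theorem 5.1.** For every $\delta>0$, there are a distribution with Bayes error at most $\delta$ and two sufficient classes, of VC-dimension bounded by an absolute constant, with the following properties. The run with exact learners never stops. In each round, the selected hypotheses beat the rest of their classes by a positive gap. Finally, $\operatorname{err}(f_T)\ge1/2-\delta$ for all large $T$.

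We take $\mathcal D(dx,y)\propto e^{yf^*(x)}\mu(dx)$, where $\mu$ is a finite measure and $f^*$ is bounded. Then $f^*$ minimizes $L$. In terms of the *residual* $r=f^*-f$, the loss is proportional to $\int\cosh r\,d\mu$, and the edge of $h$ is proportional to
$$\langle h,r\rangle:=\int h\sinh r\,d\mu.$$

Suppose that the selected hypotheses are $U+V$ and $U-V$, where $U$ and $V$ take values in $\{-1,0,1\}$ and have complementary supports of positive measure. Then the four weights are positive. By strict convexity, the round replaces $r$ by the unique $r'\in r+\operatorname{span}(U,V)$ satisfying
$$\langle U,r'\rangle=\langle V,r'\rangle=0.\tag{7}$$
The functions $V$ will move the residual without removing it. The functions $U$ will force the learners to select them in the intended order.

### 5.1. Moving the Residual

A *move* replaces $r$ by $r-bV$, where $V$ takes values in $\{-1,0,1\}$ and $\langle V,r-bV\rangle=0$. Fix integers $K\ge3$ and $R\ge1$. All implicit constants below depend only on $K$ and $R$. Let $Y=[0,K+2)$ carry Lebesgue measure, and put $Y_i=[i,i+1)$.

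**Lemma 5.1.** For every large $J$, there are a function $f^*$ on $Y$ and an infinite sequence of moves starting from $r=f^*$ such that:

- (a) $|r|\le R+1$ throughout. The function $f^*$ is constant on each interval of a countable partition. Each $V$ is a signed sum of indicators of at most six disjoint intervals.
- (b) At the $n$th move, the measure of the support of $V$ is $O((n+2^J)^{-0.9})$. The same bound holds for $|\int_I\sinh r|$, uniformly over intervals $I\subseteq Y$.
- (c) $|f^*|=R+i/K$ on $Y_i$ for $1\le i\le K$. At every sufficiently late time, on at least $K-2$ of these intervals, $|f^*-r|\ge1/(2K)$ and the signs of $f^*-r$ and $f^*$ differ on exactly half of the interval.

**Proof:**
Let $\xi_j$ equal $+1$ on the left half and $-1$ on the right half of every dyadic interval of length $2^{-j}$. A *transfer at scale $j$* starts with $r=A\xi_j$ on one unit interval and $r=0$ on another. It ends with $r=0$ on the first and $r=A(1-j^{-2})\xi_{j+1}$ on the second. We implement it on the principle of a counterflow heat exchanger.

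Put $H=j^2$ and $b=A/H$, and cut both intervals into $2^j$ equal cells. Let $u_k$ be $\xi_j$ restricted to the $k$th cell of the first interval. Let $v_k$ be $\xi_{j+1}$ restricted to the $k$th cell of the second. A cell has *level* $l$ when $r$ equals $lb$ times its pattern. The $u_k$ start at level $H$ and the $v_k$ at level $0$.

We also use spare cells of the same length and patterns. They are $u_k$ at level $H$ for $2^j<k<2^j+H$, and $v_k$ at level $-k$ for $2-H\le k\le0$. Each transfer has its own spare cells in $Y_{K+1}$, and $f^*$ is defined there to provide these levels.

For $k=1,\dots,2^j+H-1$ in turn, perform the following moves.

1. For $l=H-1$ down to $\max(1,k-2^j)$, use $V=u_k-v_{k-l}$ with step $b$.
2. Use $V=u_k$ with the step that brings this cell to level $0$.

In a move of the first kind, $u_k$ descends from level $l+1$ to $l$ and $v_{k-l}$ rises from $l-1$ to $l$. Thus $\langle V,r\rangle=0$ afterwards, as required. Every $v_k$ ends at level $H-1$. We finish by bringing each spare $v_k$ to level $0$ in one move. The transfer takes $O(j^22^j)$ moves.

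Set $f^*=(R+i/K)\xi_J$ on $Y_i$ for $1\le i\le K$, and $f^*=0$ outside these intervals and the spare cells. First transfer $Y_i$ to $Y_{i-1}$ at scale $J$, for $i=1,\dots,K$. Then, for $j=J+1,J+3,\dots$, go through $i=0,\dots,K-1$, transferring $Y_i$ to $Y_K$ at scale $j$ and back at scale $j+1$. The spare cells have total length at most $2K\sum_{j\ge J}j^22^{-j}<1$, so they fit. This proves (a).

During a transfer at scale $j$, the support of $r$ is a disjoint union of intervals of length at most $2^{1-j}$, on each of which $\sinh r$ has integral zero. At that time $n+2^J=O(j^22^j)$, which gives (b).

After the first $K$ transfers, all but at most one of $Y_1,\dots,Y_{K-1}$ carry a residual $A\xi_j$ with $j>J$. Since $\prod_{j\ge J}(1-j^{-2})=1-1/J$, the amplitude on $Y_i$ satisfies
$$A\ge\Big(R+\frac{i+1}K\Big)\Big(1-\frac1J\Big)\ge R+\frac iK+\frac1{2K}.$$
There $f^*-r$ has the sign of $-\xi_j$, which proves (c). □

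### 5.2. Turning Moves into Rounds

Time is divided into *ticks* $t\ge t_0$, each made of two rounds. We take for $t_0$ a large power of $2^{30}$, and then take $J$ large with $2^J\ge t_0$. The estimates below refer to $t\to\infty$, uniformly in $t_0$, $J$ and all other choices.

Let $\nu(t)$ be the power of two with $\nu^{30}\le t<(2\nu)^{30}$, and put
$$a_t=t^{-3/4},\qquad\Delta_t=a_t\,\nu(t)^{-3}\asymp t^{-0.85},\qquad B=(K+2)\cosh(R+1)+1.$$
We add two kinds of disjoint regions to $Y$.

*Tokens* identify the current tick. For each power of two $\nu\ge\nu(t_0)$, each of 30 positions and each digit in base $2\nu$, create three tokens. One is *heavy*, of measure $\nu^{-2}$. The other two are *light*, of measure $\nu^{-3}$, and are marked even and odd. Let $M_t$ be the union of the 30 heavy tokens that spell $t$ in base $2\nu(t)$. Let $S_t$ be the union of the 30 light tokens that spell $t$ and have its parity. For $s\ne t$, each of $S_s\setminus S_t$ and $M_t\setminus M_s$ contains a token.

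*Squares* supply the edges. For $n\ge\sqrt{t_0}$, create a square $\Phi_n$ of measure $2Bn^{-3/2}$, cut into $n$ equal horizontal slices. Let $\varphi_t$ be supported on $\Phi_{\lfloor\sqrt t\rfloor}$, equal to $+1$ to the left of a vertical line and to $-1$ to its right. The relative position $\theta_t\in[0,1]$ of the line will be chosen later. Define $\varphi'_t$ likewise from a position $\theta'_t$.

The added regions have total measure tending to $0$ as $t_0\to\infty$. We realize all regions as rectangles in the plane, with $Y$ thickened to height one. We add a last feature $z\in\{-1,+1\}$. The measure $\mu$ is Lebesgue measure times the uniform law of $z$.

Each tick receives a pair $(V_t,b_t)$. The first $n$ odd ticks of $[(n+1)^2,(n+2)^2)$ receive the indicators of the slices of $\Phi_n$, with $b_t=1$. We say that they *clear* these slices. All other ticks receive the successive moves of Lemma 5.1.

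Let $O_t$ be the complement of $S_t\cup S_{t+1}\cup M_t\cup\Phi_{\lfloor\sqrt t\rfloor}\cup\operatorname{supp}V_t$, and define
$$\begin{aligned}U_t&=\phantom{-}z\mathbf 1_{O_t}+\mathbf 1_{S_t}-\mathbf 1_{S_{t+1}}-\mathbf 1_{M_t}+\varphi_t,\\U'_t&=-z\mathbf 1_{O_t}+\mathbf 1_{S_t}-\mathbf 1_{S_{t+1}}+\mathbf 1_{M_t}+\varphi'_t.\end{aligned}$$

On $Y$, let $r_t$ be the residual after the moves assigned to ticks before $t$. Outside $Y$, let
$$r_t=\sum_{s\ge t}\big(a_s(U_s+U'_s)+b_sV_s\big),$$
which is a finite sum at each point. No $r_t$ depends on $z$. We extend $f^*$ by setting $f^*=r_{t_0}$. The intended residual in the middle of tick $t$ is
$$r'_t=r_t-a_tU_t-b_tV_t=r_{t+1}+a_tU'_t.\tag{8}$$

We record four estimates.

**(E1)** On heavy tokens $r_t=0$. On light tokens, summation by parts gives
$$r_t=2a_t\mathbf 1_{S_t}-2\sum_{s>t}(a_{s-1}-a_s)\mathbf 1_{S_s}.$$
A token of parameter $\nu$ lies in at most $(2\nu)^{29}$ sets $S_s$. So the last sum is $O(a_t/\nu(t))$, and it vanishes on tokens with $\nu<\nu(t)$. Consequently, for every token $I$,
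$$\langle\mathbf 1_I,r_t\rangle=2a_t\,\mu(I\cap S_t)+o(\Delta_t).$$

**(E2)** On a slice of $\Phi_n$, we have $r_t=0$ once it has been cleared. Before that, $r_t=1+O(n^{-1/2})$, and $r_t=1$ exactly if $n<\lfloor\sqrt t\rfloor$. Put $\kappa_s=\sinh(1)\int\varphi_s\,d\mu$. Then
$$\langle\varphi_s,r_t\rangle=\lambda_{st}\kappa_s+O(1/t),$$
where $\lambda_{st}$ is the fraction of slices of $\Phi_{\lfloor\sqrt s\rfloor}$ not cleared before tick $t$. It equals $1$ for $s\ge t-1$, and vanishes unless $s\ge t-O(\sqrt t)$. The same holds for $\varphi'_s$, with the corresponding $\kappa'_s$.

**(E3)** By Lemma 5.1(b) and (E2), $\mu(\operatorname{supp}V_t)=O(t^{-0.9})$, and $\langle V_s,r_t\rangle=O(t^{-0.9})=o(\Delta_t)$ for all $s$.

**(E4)** The number $N_t=\int\cosh r_t\,d\mu$ lies in $[K+2,B]$, and $|N_t-N_{t+1}|=O(t^{-0.9})$. Indeed, tick $t$ changes this integral by $O(a_t^2)$ outside the support of $V_t$.

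Finally, (8) and Taylor's formula give, for every $|h|\le1$,
$$\langle h,r'_t\rangle=\langle h,r_{t+1}\rangle+a_t\int hU'_t\cosh r_{t+1}\,d\mu+O(a_t^2).\tag{9}$$

**Lemma 5.2.** The positions $\theta_t,\theta'_t$ can be chosen so that, for every $t$, a round with $U_t\pm V_t$ takes $r_t$ to $r'_t$, and a round with $U'_t\pm V_t$ takes $r'_t$ to $r_{t+1}$. With this choice, $N_t$ is nonincreasing and
$$\kappa_t=a_t\big(N_t-2\mu(S_t)\big)+o(\Delta_t),\qquad\kappa'_t=O(\Delta_t).\tag{10}$$

**Proof:**
We verify (7). On the support of $V_t$ we have $r'_t=r_{t+1}$, and $\langle V_t,r_{t+1}\rangle=0$ by construction. It remains to make the following two quantities vanish, which we have evaluated by (E1)–(E4) and (9):
$$\begin{aligned}E_t&:=\langle U_t,r'_t\rangle=\kappa_t-a_t\big(N_t-2\mu(S_t)\big)+o(\Delta_t),\\E'_t&:=\langle U'_t,r_{t+1}\rangle=\kappa'_t-2a_t\mu(S_{t+1})+o(\Delta_t).\end{aligned}$$
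For the first line, we used that $U_tU'_t$ is $+1$ on $S_t\cup S_{t+1}$ and $-1$ on $O_t\cup M_t$.

Whatever the other positions are, $E_t>0$ when $\theta_t=1$ and $E_t<0$ when $\theta_t=0$, because $|\kappa_t|\ge2Ba_t$ in these cases. The same holds for $E'_t$ and $\theta'_t$. By dominated convergence, these quantities are continuous in the product topology on the positions.

Consider the map that replaces every $\theta_t$ by $\theta_t-E_t$ and every $\theta'_t$ by $\theta'_t-E'_t$, truncated to $[0,1]$. It has a fixed point by the Schauder–Tychonoff theorem. The boundary signs force $E_t=E'_t=0$ there for all $t$, which also gives (10). Rounds never increase the loss, so $N_t$ is nonincreasing. □

### 5.3. The Choices of the Learners

Let $\mathcal G$ consist of the functions $\pm z\mathbf 1_{I^c}\pm\mathbf 1_I$, with all four choices of signs. Here $I$ is an interval of $Y$, a token, or an axis-parallel rectangle inside one slice. Define
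$$\begin{aligned}\mathcal H_1&=\mathcal G\cup\{\pm(U_s+V_s),\ \pm(U'_s+V_s):s\ge t_0\},\\\mathcal H_2&=\mathcal G\cup\{\pm(U_s-V_s),\ \pm(U'_s-V_s):s\ge t_0\}.\end{aligned}$$

**Lemma 5.3.** At $r_t$, the best hypotheses of the two classes are $U_t\pm V_t$. At $r'_t$, they are $U'_t\pm V_t$. In each case the gap to the rest of the class is positive.

**Proof:**
*First round.* The terms containing $z$ contribute nothing to $\langle h,r_t\rangle$. By (E1)–(E3), Lemma 5.1(b) and (10), the members of $\mathcal G$ and the functions $\pm(U'_s\pm V_s)$ have value $O(\Delta_t)$. Moreover,
$$\langle U_s\pm V_s,r_t\rangle=\lambda_{st}\kappa_s+2a_t\mu(S_s\cap S_t)-2a_t\mu(S_{s+1}\cap S_t)+o(\Delta_t).\tag{11}$$
As $\kappa_s>0$, the negations of these hypotheses have value at most $O(\Delta_t)$. For $s=t$, Expression (11) equals $a_tN_t+o(\Delta_t)$. If $\lambda_{st}=0$ or $s>3t$, it is at most $a_tN_t/2$.

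In the remaining cases, $s\ne t$ and $t-O(\sqrt t)\le s\le3t$. Then $a_s\le a_t(1+O(t^{-1/2}))$, $N_s\le N_t+O(t^{-0.4})$ and $\nu(s)\le2\nu(t)$. By (10), Expression (11) is at most
$$a_tN_t-2a_t\mu(S_s\setminus S_t)+o(\Delta_t)\le a_tN_t-\Delta_t/4+o(\Delta_t).$$

*Second round.* We use (9), bounding its first term by the analysis above at $t+1$. The intended hypotheses have value $a_tN_t+o(\Delta_t)$. Their negations have negative value, and $-(U_t\pm V_t)$ have value $0$.

If $h=U_s\pm V_s$, then $hU'_t=-1$ on $Y$ outside the supports of $V_s$ and $V_t$. The integral in (9) is therefore at most $-N_t/2$, and $\langle h,r'_t\rangle\le a_tN_t/2+o(\Delta_t)$.

For every other $h$, the first term of (9) is at most $O(\Delta_t)$. Such an $h$ equals $\pm z$ on some token of $M_t$. On that token $U'_t=1$, so the token contributes $0$ to the integral. The integral is thus at most $N_t-\nu(t)^{-2}$, and
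$$\langle h,r'_t\rangle\le a_tN_t-\nu(t)\Delta_t+O(\Delta_t).$$
For large $t_0$, all these comparisons leave a positive gap. □

**Proof of Theorem 5.1:**
Lemmas 5.2 and 5.3 determine the run and show that it never stops.

For each value of $z$, the positive set of every hypothesis is a Boolean combination of at most 100 axis-parallel rectangles. The VC-dimensions are therefore bounded by an absolute constant.

The span of $\mathcal G$ contains $\mathbf 1_I$ for every permitted $I$. Up to a null set, the bounded function $f^*$ is constant on the members of a countable partition into such sets. It is thus a bounded pointwise limit of elements of this span, so both classes are sufficient.

The density of $x$ is proportional to $\cosh f^*$. Before normalization, each of $Y_1,\dots,Y_K$ has mass at least $\cosh R$. Every $Y_i$ has mass at most $e\cosh R$, and so does the complement of $Y$. Hence the Bayes error is at most $e^{-2R}+3e/K$.

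On each of the $K-2$ intervals given by Lemma 5.1(c), the conditional error is exactly $1/2$. This remains true in the middle of a tick, since $a_t<1/(4K)$. For large $T$, we obtain
$$\operatorname{err}(f_T)\ge\tfrac12(1-5e/K).$$
Taking $K$ and $R$ large completes the proof. □

The failure is also visible on samples.

**Corollary 5.1.** For the problem of Theorem 5.1, there is a sequence $T^*_m\to\infty$ with the following property. If $T_m\to\infty$ and $T_m\le T^*_m$, then 2-BOOST with exact learners, run for $T_m$ rounds on $m$ independent examples, has error at least $1/2-\delta$ with probability tending to $1$.

**Proof:**
Fix $T$. We show by induction on the rounds up to $T$ that, with probability tending to $1$, the sample run selects the population hypotheses, and that its coefficients converge in probability.

If this holds before a round, the weight function converges uniformly in probability. The empirical edges then converge uniformly over the two VC classes. The positive gap fixes the selections, and (1) gives convergence of the coefficients.

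On the intervals used in the preceding proof, $|f_T|\ge1/(4K)$, so the sample classifier has the same signs there with probability tending to $1$. A diagonal argument provides $T^*_m$. □

## 6. Conclusion

Fitting two coefficients jointly is at least as good as ADABOOST in a single round, yet it can destroy convergence to the Bayes classifier. The condition $\sum_t\sqrt{\psi_t}/t=\infty$ characterizes the monotone diversity guarantees that prevent this. Restricting the coefficients to $[0,1]$ removes the need for any such guarantee.

Two questions remain open. In the example of Section 5, the diversity decays polynomially, and we do not know whether the threshold changes when the VC-dimension is finite. Also, Corollary 5.1 covers slowly growing stopping times. It does not settle the behavior of 2-BOOST under the schedule $m^{1-\varepsilon}$ used for ADABOOST in [1].

## Appendix: The Threshold for $k$-BOOST

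The algorithm $k$-BOOST of [5] fits the coefficients of $k$ learners jointly. Let $\omega_t$ now be the smallest of the $2^k$ weights of its patterns of correct and incorrect answers.

**Theorem A.1.** Fix $k\ge2$ and a positive nonincreasing sequence $(\psi_t)$. All runs of $k$-BOOST with exact learners and with $\omega_t\ge\psi_t$ for large $t$ converge if and only if $\sum_t\sqrt{\psi_t}/t=\infty$.

**Proof:**
The proofs of Lemmas 3.1 and 3.2 and of Theorem 3.1 do not depend on the number of learners. This gives sufficiency.

For necessity, apply Section 4 to the sequence $4^k\psi_t$. For each $v\ge3$, add a group with features $yY_{vnr}$ as before and features $yX_{vt}$, where the new $X_{vt}$ have mean $\varepsilon_t$ and are independent of everything else.

At round $t$, such an $X_{vs}$ has mean $0$ if $s<t$, and mean $\varepsilon_s$ otherwise. Learner $v$ therefore selects $yX_{vt}$. The function $Z_t$ factorizes, so the first two coefficients and the laws $\pi_t$ are unchanged.

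The diversity is multiplied by $((1-\varepsilon_t)/2)^{k-2}\ge4^{-k}$, and $Z_t$ is multiplied by $(1-\varepsilon_t^2)^{(k-2)/2}$. Hence $\prod_tZ_t>0$, although the infimum of the loss is $0$. □
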